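# The Full Spectrum of Glauber Dynamics: Fourier Analysis via Spectral Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the whole spectrum of the Glauber dynamics up to constant factors, and locate its eigenfunctions, under the hypotheses that Chen, Liu and Vigoda used for optimal mixing: bounded degree, total connectivity, bounded marginals and spectral independence. The Dirichlet form of any function is comparable to its average degree as a polynomial. Every eigenfunction has an exponentially small tail beyond a degree proportional to its decay rate. This covers the hard-core model on all bounded-degree graphs throughout the tree uniqueness region. Under the same hypotheses we obtain the Benjamini–Kalai–Schramm noise sensitivity theorem and, for two spins, the optimal low-degree approximation bounds for $\mathsf{AC}^0$ circuits and halfspaces.

The proof has two parts. A graded local-to-global argument shows that the linear-size block dynamics damps high degrees exponentially. An operator version of shattering then shows that this block dynamics dominates the Glauber semigroup. The first part also extends the Alev–Lau theorem from variance to polynomial approximation of every degree, on every local spectral expander, with no marginal bounds.

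**Key words.** Glauber dynamics, spectral independence, high-dimensional expanders, low-degree approximation, noise sensitivity

## 1. Introduction

For a product distribution, the Glauber dynamics is completely understood. Its eigenfunctions are the orthogonal polynomials, and the component of degree $k$ decays at rate $k$. Much of the analysis of Boolean functions rests on this identity between decay rate and degree.

Interactions destroy the identity. Chen, Liu and Vigoda [CLV21], building on the spectral independence method of Anari, Liu and Oveis Gharan [ALO20], showed that several of its consequences survive. On bounded-degree graphs, with bounded marginals, spectral independence gives a spectral gap and a log-Sobolev constant of the same order as for a product distribution, and $O(n\log n)$ mixing. We show that the identity itself survives up to constant factors.

Consider first the hard-core model, in which an independent set $I$ has weight $\lambda^{|I|}$. Its uniqueness threshold is $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

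**Theorem 1.1.** *For all $\Delta\ge3$ and $0<\lambda<\lambda_c(\Delta)$ there are $c,C>0$ such that the following holds on every $n$-vertex graph of maximum degree at most $\Delta$. List the independent sets $I_1,I_2,\dots$ by increasing size, and let $1=\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of the hard-core Glauber dynamics. Then, for every $i$,*
$$c\,|I_i|/n\;\le\;1-\beta_i\;\le\;C\,|I_i|/n .$$
*Moreover, for every $k\ge1$, each unit eigenfunction for $\beta_i$ is within $L^2$ distance $e^{C|I_i|-ck}$ of a polynomial of degree less than $k$.*

The case $i=2$ is the optimal spectral gap.

Call a Gibbs distribution *$(\Delta,b,\eta)$-admissible* if its graph has maximum degree at most $\Delta$ and it is totally connected, $b$-marginally bounded and $\eta$-spectrally independent. These are the hypotheses of [CLV21], recalled in Section 1.1. On bounded-degree graphs, that paper verifies them for:

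- antiferromagnetic 2-spin systems that are up-to-$\Delta$ unique with a gap;
- the Ising model in the uniqueness region;
- colorings of triangle-free graphs with $q\ge1.764\Delta$;
- matchings at every fixed activity.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $(\Delta,b,\eta)$ and may change between occurrences.

**Theorem 1.2.** *Let $\mu$ be a $(\Delta,b,\eta)$-admissible distribution on $\{0,1\}^n$, let $f:\{0,1\}^n\to\{\pm1\}$, and let $k\ge1$. The squared $L^2(\mu)$ distance from $f$ to the polynomials of degree less than $k$ is at most:*

1. *$3\exp(-ck/(C_0\log s)^{d-1})$, if $f$ has an $\mathsf{AC}^0$ circuit of size $s\ge2$ and depth $d\ge2$, where $C_0$ is an absolute constant;*
2. *$C/\sqrt k$, if $f$ is a halfspace;*
3. *$C\sqrt n/k$, if $f$ is monotone.*

Item 1 is the theorem of Linial, Mansour and Nisan [LMN93] with the exponent of Tal [Tal17], which is already optimal for the uniform distribution. By polynomial regression [KKMS08], each class can be learned agnostically under $\mu$ with excess error $O(\varepsilon)$ in time $\mathrm{poly}(n^k/\varepsilon)$, where $k$ makes the bound at most $\varepsilon^2$. The learner needs to know neither the graph nor the interaction.

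For the next result, put $\mathrm{Inf}_v(f)=\mathbb E\,|f-\mathbb E[f\mid\sigma_{V\setminus v}]|$. When $f$ takes values $\pm1$, this is twice the probability that updating $v$ changes $f$.

**Theorem 1.3.** *For all $\Delta,b,\eta$ and $t,\varepsilon>0$ there is $\delta>0$ with the following property. Let $\mu$ be $(\Delta,b,\eta)$-admissible, and let $(X_t)$ be its stationary Glauber dynamics with each vertex updated at rate one. If $|f|\le1$ and $\sum_v\mathrm{Inf}_v(f)^2\le\delta$, then $\mathrm{Cov}(f(X_0),f(X_t))\le\varepsilon$.*

For the uniform distribution this is the theorem of Benjamini, Kalai and Schramm [BKS99].

**Earlier work.** Results after [CLV21] have sharpened the bounds on the spectral gap and on entropy factorization; see [CL26, DF27] for recent examples. Lower bounds on higher eigenvalues can also be extracted from a log-Sobolev inequality through the trace of the semigroup. That argument gives no information about eigenfunctions. In continuous spaces, E. Milman [Mil18] compares entire spectra using Lipschitz transport.

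Kanade and Mossel [KM15] proposed the eigenfunctions of the Glauber dynamics as a replacement for the Fourier basis. Their learning results assume that the leading eigenfunctions can be recovered from simple features. Chandrasekaran, Gaitonde, Moitra and Vasilyan [CGMV26] obtained low-degree approximations under strong spatial mixing on graphs of polynomial growth. We need neither assumption. Koehler, Lifshitz, Minzer and Mossel [KLMM24] extended the KKL, Talagrand and Friedgut theorems to Markov random fields satisfying a log-Sobolev inequality. Tassion and Vanneuville [TV25] proved noise sensitivity of Ising crossing events at sufficiently high temperature. Fourier decompositions on high-dimensional expanders [DDFH18, GLL22] require much stronger expansion than spin systems provide.

### 1.1. Result for General Spin Systems

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge3$. A Gibbs distribution on $[q]^V$ has the form
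$$\mu(\sigma)\propto\prod_{uv\in E}A(\sigma_u,\sigma_v)\prod_v h(\sigma_v),$$
with $A$ symmetric and nonnegative and $h$ positive. A *pinning* fixes the spins on a subset of $V$ to values of positive probability. We use three conditions.

- $\mu$ is *totally connected* if, under every pinning, single-spin changes connect its support.
- $\mu$ is *$b$-marginally bounded* if, under every pinning, every nonzero single-site probability is at least $b$. We may assume $b\le1/2$.
- $\mu$ is *$\eta$-spectrally independent*, for $\eta>0$, if under every pinning $\tau$ the influence matrix has largest eigenvalue at most $\eta$. This matrix is indexed by feasible pairs of an unpinned vertex and a spin. Its entries are $\mu^\tau(\sigma_v=j\mid\sigma_u=i)-\mu^\tau(\sigma_v=j)$ for $u\ne v$, and zero for $u=v$.

Inner products and norms are those of real $L^2(\mu)$, and $\preceq$ is the order of quadratic forms. For $U\subseteq V$ define
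$$P_Uf=\mathbb E[f\mid\sigma_{V\setminus U}],\qquad Q_v=\mathrm{Id}-P_{\{v\}},\qquad L_U=\sum_{v\in U}Q_v,\qquad L=L_V .$$
The Glauber dynamics has transition matrix $\mathrm{Id}-L/n$. In continuous time its semigroup is $e^{-tL}$, and $\langle f,Lf\rangle=\sum_v\mu[\mathrm{Var}_vf]$. Write $E_{\le\omega}$ and $E_{\ge\omega}$ for the spectral projections of $L$.

**Definition 1.4 (Degree operator).** Let $\mathcal P_k\subseteq L^2(\mu)$ be the span of the functions that depend on at most $k$ spins. These are the polynomials of degree at most $k$. Let $f^{=k}$ be the orthogonal projection of $f$ onto $\mathcal P_k\cap\mathcal P_{k-1}^\perp$, where $\mathcal P_{-1}=\{0\}$. Put
$$Nf=\sum_kk\,f^{=k},\qquad \Pi_{\le k}f=\sum_{j\le k}f^{=j},\qquad \Pi_{\ge k}f=\sum_{j\ge k}f^{=j}.$$

For product distributions, $L=N$. In general the two operators do not commute.

**Theorem 1.5.** *Let $\mu$ be $(\Delta,b,\eta)$-admissible.*

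1. *For all integers $k\ge0$ and reals $\omega\ge0$,*
$$\|E_{\le\omega}\Pi_{\ge k}\|\le e^{\omega-ck},\qquad \|E_{\ge\omega}\Pi_{\le k}\|\le e^{k-c\omega}.$$
2. *We have*
$$cN\preceq L\preceq CN .$$
*More generally, for each $s>0$ the norms $\|L^sf\|$ and $\|N^sf\|$ agree up to a factor depending only on $s,\Delta,b,\eta$.*
3. *The $i$-th smallest eigenvalue of $L$ lies in $[c\,d_i,C\,d_i]$, where $d_i=\min\{k:\dim\mathcal P_k\ge i\}$.*

When $\mu$ has full support, $d_i$ is the $i$-th eigenvalue of the same operator for the uniform distribution on $[q]^V$.

*Remark.* Spectral independence is necessary for item 2 to hold under all pinnings. Indeed, item 2 contains an optimal spectral gap, which implies spectral independence [AJKPV24].

Theorem 1.5 lets us import bounds from product spaces. For a product distribution $\nu$ on $[q]^V$, possibly with deterministic coordinates, let $W_j^\nu(f)$ be the squared $L^2(\nu)$ norm of the degree-$j$ part of $f$ under $\nu$.

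**Theorem 1.6.** *Let $\mu$ be $(\Delta,b,\eta)$-admissible. For all $f:[q]^V\to\mathbb R$, $k\ge1$ and $x\in(0,1]$,*
$$\|\Pi_{\ge k}f\|^2\le e^{-cxk}\,\sup_\nu\sum_j(1+x)^j\,W_j^\nu(f),\tag{1.1}$$
$$\|\Pi_{\ge k}f\|^2\le C\,\sup_\nu\sum_j\min\{1,j/k\}\,W_j^\nu(f).\tag{1.2}$$

### 1.2. Result for General Simplicial Complexes

Consider a pure simplicial complex whose maximal faces have size $n$ and carry a positive distribution $\pi_n$. Let $\pi_j$ be the law of a uniformly random $j$-subset of a sample from $\pi_n$.

The *local walk* at a face $\tau$ moves from $a$ to $a'\ne a$ with probability proportional to $\pi_{|\tau|+2}(\tau\cup\{a,a'\})$. The complex is a *$(\zeta_0,\dots,\zeta_{n-2})$-local spectral expander* if this walk has second eigenvalue at most $\zeta_{|\tau|}$ whenever $|\tau|\le n-2$. The *down-up walk* $P^\vee$ deletes a uniform element of a maximal face and then resamples it according to $\pi_n$.

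Here $\mathcal P_k\subseteq L^2(\pi_n)$ is the span of the indicators $\mathbf 1[\tau\subseteq\cdot\,]$ with $|\tau|\le k$. The operators $N$ and $\Pi_{\ge k}$ are defined from these spaces as before.

**Theorem 1.7.** *Consider a $(\zeta_0,\dots,\zeta_{n-2})$-local spectral expander with all $\zeta_i\in[0,1)$, and put $\Gamma=\prod_i(1-\zeta_i)$. For every $f$ and every $k\ge1$,*
$$\Gamma\,k\,\|\Pi_{\ge k}f\|^2\le n\,\langle f,(\mathrm{Id}-P^\vee)f\rangle .$$
*Moreover, $n(\mathrm{Id}-P^\vee)\succeq(\Gamma/21)\,N$.*

For $k=1$ the first inequality is the theorem of Alev and Lau [AL20]. On the hypercube it is attained for every $k\le n$. For the bases of any matroid it holds with $\Gamma=1$, because one can take every $\zeta_i=0$ [ALOV19].

The closest earlier results are the eigenvalue counts and level-by-level estimates in [KO20, AL20, GK23]. The form needed for polynomial approximation requires a bound on the *inverse* of $\mathrm{Id}-P^\vee$, which we prove in Section 5.

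Applied directly to a spin system, Theorem 1.7 loses a power of $n$ or is vacuous. Section 4 removes this loss.

## 2. Proof Outline

### 2.1. Block Dynamics and High Degrees

Let $T_\theta=\mathbb E\,P_S$, where $S$ contains each vertex independently with probability $\theta$. The first lemma uses only spectral independence.

**Lemma 2.1.** *For $\theta\in(0,1)$ and $\eta>0$ there is $c=c(\theta,\eta)>0$ such that the following holds. If $\mu$ is $\eta$-spectrally independent, $k\ge1$ and $g\perp\mathcal P_{k-1}$, then $\langle g,T_\theta g\rangle\le e^{-ck}\|g\|^2$.*

### 2.2. From Block Dynamics to the Semigroup

Chen, Liu and Vigoda pass from blocks to single sites by observing that a sparse random set shatters into small components. For variance, their argument gives $\mathrm{Id}-T_\theta\preceq CL$. The left side has norm at most one, so this inequality cannot distinguish large values of $k$. We need the multiplicative statement $e^{-2L}\preceq T_\theta$.

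We reach it through the independence polynomial of $G$, evaluated at the projections $Q_v$:
$$H(a)=\sum_{I\text{ independent}}a^{|I|}Q_I,\qquad Q_I=\prod_{v\in I}Q_v .$$
The factors of $Q_I$ commute, so $Q_I$ is an orthogonal projection.

**Lemma 2.2.** *Let $\mu$ be a totally connected, $b$-marginally bounded Gibbs distribution on $G$. Let $0<a\le1/(e\Delta)$ and $\theta=ab^5/8$. Then, for all $f$ and $g$,*
$$\langle f,g\rangle^2\le\langle f,H(a)f\rangle\,\langle g,T_\theta g\rangle .$$

Put $p=1/(e(\Delta+1))$. Mark each vertex independently with probability $1/(\Delta+1)$, and let $\mathbf R$ be the set of marked vertices with no marked neighbor. This is a random independent set.

**Lemma 2.3.** *For every Gibbs distribution on $G$ and every $x\in[0,1]$,*
$$e^{pxL/4}\preceq H(px)\preceq\mathbb E\,(1+x)^{L_{\mathbf R}} .\tag{2.1}$$
*If also $x\le1/(2\Delta)$, then every independent set $R$ satisfies*
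$$(1+x)^{L_R}\preceq e^{4xL}.\tag{2.2}$$

Inequality (2.2) does not follow from $L_R\preceq L$, since the exponential is not operator monotone.

### 2.3. Wrapping Up

**Proposition 2.4.** *Let $\mu$ be $(\Delta,b,\eta)$-admissible.*

1. *If $g\perp\mathcal P_{k-1}$ and $0\le t\le1$, then $\|e^{-tL}g\|\le e^{-ckt}\|g\|$.*
2. *If $f\in\mathcal P_k$, then $\|e^{pL/8}f\|\le2^{k/2}\|f\|$.*

*Proof.* Take $a=p/(2\Delta)$ and $\theta=ab^5/8$. Lemma 2.3 gives $H(a)\preceq e^{2L/\Delta}\preceq e^{2L}$. Applying Lemma 2.2 with $f=e^{-2L}g$ gives
$$\langle g,e^{-2L}g\rangle^2\le\langle g,e^{-2L}g\rangle\,\langle g,T_\theta g\rangle .$$
Hence $e^{-2L}\preceq T_\theta$, and Lemma 2.1 proves item 1 at $t=1$. For $\|g\|=1$ and $t\le1$, Jensen's inequality for the spectral measure gives $\langle g,e^{-2tL}g\rangle\le\langle g,e^{-2L}g\rangle^t$. This proves item 1.

Let $R$ be independent. A function of $k$ spins is annihilated by all but at most $k$ of the commuting projections $Q_v$, $v\in R$. It therefore lies in the spectral subspace $\{L_R\le k\}$, and by linearity so does all of $\mathcal P_k$. Item 2 now follows from (2.1) with $x=1$. ∎

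*Proof of Theorem 1.5.* We have
$$\|E_{\le\omega}g\|\le e^{\omega}\|e^{-L}g\|,\qquad \|E_{\ge\omega}f\|\le e^{-p\omega/8}\|e^{pL/8}f\| .$$
So item 1 follows from Proposition 2.4.

For item 2, restrict to functions of mean zero. There $N\succeq\mathrm{Id}$, and $L\succeq c\,\mathrm{Id}$ by Proposition 2.4(1) with $k=1$. For integers $i,j$, let $E_i$ be the spectral projection of $L$ for $[2^i,2^{i+1})$, and $\Pi_j$ that of $N$ for $[2^j,2^{j+1})$. Only indices with $2^{i+1}>c$ and $j\ge0$ occur. Item 1 gives
$$\|E_i\Pi_j\|\le\min\big\{1,\ \exp(2^{i+1}-c2^j),\ \exp(2^{j+1}-c2^i)\big\}.$$
Both indices are bounded below, so the right side decays doubly exponentially in $|i-j|$. In particular, it is at most $C_s2^{-(s+1)|i-j|}$. Therefore
$$2^{si}\|E_if\|\le C_s\sum_j2^{-|i-j|}\,2^{sj}\|\Pi_jf\|,$$
and the same inequality holds with the two families of projections exchanged. Young's convolution inequality in $\ell^2(\mathbb Z)$ shows that $\|L^sf\|$ and $\|N^sf\|$ are comparable. The case $s=1/2$ is $cN\preceq L\preceq CN$.

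The $i$-th smallest eigenvalue of $N$ is $d_i$, so item 3 follows from the min-max principle. ∎

### 2.4. Outline of Paper

Section 3 collects standard facts. Section 4 proves Lemmas 2.2 and 2.3. Section 5 proves Lemma 2.1 and Theorem 1.7. Section 6 proves the remaining theorems.

## 3. Preliminaries

Write $\mathcal C(U)$ for the set of connected components of $G[U]$.

**Fact 3.1 (Markov property).** If $U$ and $U'$ are disjoint and no edge joins them, then $P_UP_{U'}=P_{U'}P_U=P_{U\cup U'}$.

If $R$ is independent, then conditioning on $\sigma_{V\setminus R}$ yields a product distribution $\nu$, on which $L_R$ acts as the degree operator. Consequently, for every function $\varphi$,
$$\langle f,\varphi(L_R)f\rangle\le\sup_\nu\sum_j\varphi(j)\,W^\nu_j(f).\tag{3.1}$$

**Fact 3.2.** If $\mu$ is totally connected and $b$-marginally bounded, then $\mathrm{Id}-P_U\preceq b^{-5|U|}L_U$ for every $U\subseteq V$.

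*Proof.* We use the conductance estimate of [CLV21, Section 4]. Fix the spins outside $U$, and let $k=|U|\ge1$. Every feasible configuration has probability at least $b^k$, and every allowed transition has probability at least $b/k$. The chain on $U$ is connected, so its conductance is at least $2b^{k+1}/k$. By Cheeger's inequality its gap is at least $2b^{2k+2}/k^2$. Hence $\mathrm{Id}-P_U\preceq(k/2)\,b^{-2k-2}L_U\preceq b^{-5k}L_U$. ∎

**Fact 3.3** ([BCKL13, Lemma 2.1]). A vertex lies in at most $(e\Delta)^{k-1}$ connected sets of size $k$.

**Fact 3.4** ([CGSV21, Theorem 8]). View a configuration as the set of its $n$ vertex–spin pairs. If $\mu$ is $\eta$-spectrally independent, then the resulting complex is a local spectral expander with $\zeta_i=\min\{1,\eta/(n-i-1)\}$.

Under this identification the two definitions of $\mathcal P_k$ agree.

**Fact 3.5.** A $(\Delta,b,\eta)$-admissible distribution satisfies $\mathrm{Ent}(f^2)\le C\langle f,Lf\rangle$ [CLV21, Sections 2–4]. By hypercontractivity [DSC96], there is $r=r(\Delta,b,\eta)>2$ such that $\|e^{-pL/8}f\|_r\le\|f\|_2$ for all $f$.

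Fact 3.5 is used only for Theorem 1.3.

## 4. Semigroup Comparison via Shattering

Both comparisons use one counting estimate.

**Lemma 4.1.** *For $0\le y\le1/(2e\Delta)$,*
$$\sum_{U\subseteq V}y^{|U|}\prod_{K\in\mathcal C(U)}L_K\preceq H(2y).$$

*Proof.* The product equals $\sum_IQ_I$, where $I$ ranges over the sets that contain exactly one vertex from each component of $U$. Such sets are independent. Given $I$, the set $U$ is determined by choosing, for each $v\in I$, the connected set that is its component. By Fact 3.3, the total coefficient of $Q_I$ is at most
$$\Big(\sum_{k\ge1}(e\Delta)^{k-1}y^k\Big)^{|I|}\le(2y)^{|I|}.$$
Since $Q_I\succeq0$, the lemma follows. ∎

*Proof of Lemma 2.2.* Let $S$ contain each vertex independently with probability $2\theta$. Obtain $S'$ by keeping each element of $S$ with probability $1/2$. Put $B_S=\mathbb E[P_{S'}\mid S]$, so that $\mathbb E\,B_S=T_\theta$. By Fact 3.1,
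$$B_S=\prod_{K\in\mathcal C(S)}B_K,\qquad B_K=2^{-|K|}\sum_{U\subseteq K}P_U,$$
and operators belonging to different components commute.

The second thinning makes $B_K$ invertible, because the term $U=\emptyset$ gives $B_K\succeq2^{-|K|}\mathrm{Id}$. Also, $B_K$ is self-adjoint and acts as the identity on the range of $P_K$. With $w=2b^{-5}$, Fact 3.2 gives
$$B_K^{-1}\preceq\mathrm{Id}+2^{|K|}(\mathrm{Id}-P_K)\preceq\mathrm{Id}+w^{|K|}L_K .$$

These inequalities can be multiplied over $K$. Indeed, we may replace one factor at a time, since the other factors are positive and commute with both sides. Expanding the product gives
$$B_S^{-1}\preceq\sum_{U}w^{|U|}\prod_{K\in\mathcal C(U)}L_K ,$$
where $U$ ranges over unions of components of $S$. A fixed $U$ occurs with probability at most $(2\theta)^{|U|}$. Since $2\theta w=a/2$, Lemma 4.1 gives $\mathbb E\,B_S^{-1}\preceq H(a)$.

For every $S$,
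$$|\langle f,g\rangle|\le\langle f,B_S^{-1}f\rangle^{1/2}\langle g,B_Sg\rangle^{1/2}.$$
Average over $S$ and apply the Cauchy–Schwarz inequality once more. ∎

*Proof of Lemma 2.3.* We prove the three inequalities in order.

**The first inequality in (2.1).** Put $t=px/4$ and expand
$$e^{tL}=\sum_{\ell\ge0}\frac{t^\ell}{\ell!}\sum_{v_1,\dots,v_\ell}Q_{v_1}\cdots Q_{v_\ell}.$$
Consider a word $v_1\cdots v_\ell$ whose set of letters is $U$, and let $Y=Q_{v_1}\cdots Q_{v_\ell}$. Let $I$ consist of the first letter from each component of $U$, and $I'$ of the last. Projections from different components commute, so $Y=Q_IYQ_{I'}$. Since $\|Y\|\le1$,
$$\langle f,Yf\rangle\le\|Q_If\|\,\|Q_{I'}f\|\le\Big\langle f,\prod_{K\in\mathcal C(U)}L_K\,f\Big\rangle .$$
The last step holds because the right side is a sum of nonnegative terms that includes $\|Q_If\|^2$ and $\|Q_{I'}f\|^2$.

The words whose set of letters is $U$ have total weight $(e^t-1)^{|U|}$. Moreover, $e^t-1\le2t\le1/(2e\Delta)$. Lemma 4.1 therefore gives $e^{tL}\preceq H(4t)=H(px)$.

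**The second inequality in (2.1).** For an independent set $I$,
$$\Pr[I\subseteq\mathbf R]\ge\Big(\tfrac1{\Delta+1}\big(1-\tfrac1{\Delta+1}\big)^{\Delta}\Big)^{|I|}\ge p^{|I|}.$$
Now take expectations in the identity $(1+x)^{L_{\mathbf R}}=\sum_{I\subseteq\mathbf R}x^{|I|}Q_I$.

**Inequality (2.2).** We conjugate by an exponential weight. Arad, Kuwahara and Landau [AKL16] use a related device to compare local and global energies of quantum spin systems.

For $v\in V$, let $M_v=\sum_{u\in R:\,u\sim v}Q_u$. Its spectrum lies in $\{0,\dots,\Delta\}$, and $\sum_vM_v\preceq\Delta L_R$. The operator $L_R-M_v$ commutes with both $Q_v$ and $M_v$. Hence, for $0\le s\le1/(4\Delta)$ and any $\psi$,
$$
\begin{aligned}
\langle\psi,e^{sL_R}Q_ve^{-sL_R}\psi\rangle
&=\langle Q_ve^{sM_v}\psi,\,Q_ve^{-sM_v}\psi\rangle\\
&=\|Q_v\cosh(sM_v)\psi\|^2-\|Q_v\sinh(sM_v)\psi\|^2\\
&\ge\tfrac12\|Q_v\psi\|^2-\|(\cosh(sM_v)-\mathrm{Id})\psi\|^2-\|\sinh(sM_v)\psi\|^2\\
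&\ge\tfrac12\|Q_v\psi\|^2-2s^2\Delta\,\langle\psi,M_v\psi\rangle .
\end{aligned}
$$
The last line uses $(\cosh z-1)^2+\sinh^2z\le2z^2$ for $0\le z\le1/4$. Sum over $v$ and use $L\succeq L_R$ to obtain
$$\langle\psi,e^{sL_R}Le^{-sL_R}\psi\rangle\ge\big(\tfrac12-2s^2\Delta^2\big)\langle\psi,L_R\psi\rangle\ge\tfrac14\langle\psi,L_R\psi\rangle .$$

For any $h$, put $\psi_s=e^{sL_R}e^{-4sL}h$. Then
$$\tfrac12\tfrac{d}{ds}\|\psi_s\|^2=\langle\psi_s,L_R\psi_s\rangle-4\langle\psi_s,e^{sL_R}Le^{-sL_R}\psi_s\rangle\le0 .$$
Thus $\|e^{sL_R}e^{-4sL}\|\le1$, which is equivalent to $e^{2sL_R}\preceq e^{8sL}$. Take $s=x/2$ and use $1+x\le e^x$. ∎

## 5. Degree Contraction via Local Spectral Expansion

Fix a local spectral expander with all $\zeta_i\in[0,1]$, and put
$$\Gamma_j=\prod_{i=0}^{j-2}(1-\zeta_i),\qquad \Gamma_1=1 .$$

Let $\mathsf U:L^2(\pi_j)\to L^2(\pi_{j+1})$ average a function over the subfaces of size $j$, and let $\mathsf D$ be its adjoint. For $g\in L^2(\pi_n)$ put $g^{(j)}=\mathsf D^{n-j}g$. Then $g^{(j)}(\tau)$ is the conditional mean of $g$ over the maximal faces that contain $\tau$. In particular, if $g\perp\mathcal P_{k-1}$, then $g^{(j)}=0$ for all $j<k$.

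On $L^2(\pi_j)$ define
$$\mathsf A_j=j(\mathrm{Id}-\mathsf{UD}),\qquad \mathsf B_j=(j+1)(\mathrm{Id}-\mathsf{DU}).$$
Note that $\mathsf A_n=n(\mathrm{Id}-P^\vee)$. We use the one-step inequality of [AL20]:
$$\mathsf B_j\succeq(1-\zeta_{j-1})\,\mathsf A_j\qquad(1\le j<n).\tag{5.1}$$

To verify it, write $\|\mathsf Uh\|^2=\mathbb E[h(\sigma\setminus a)h(\sigma\setminus a')]$, where $\sigma\sim\pi_{j+1}$ and $a,a'$ are independent uniform elements of $\sigma$. They coincide with probability $1/(j+1)$. Otherwise they form a stationary step of the local walk at $\sigma\setminus\{a,a'\}$. Hence
$$\|\mathsf Uh\|^2\le\tfrac1{j+1}\|h\|^2+\tfrac j{j+1}\Big(\|\mathsf Dh\|^2+\zeta_{j-1}\big(\|h\|^2-\|\mathsf Dh\|^2\big)\Big),$$
which rearranges to (5.1).

### 5.1. The Graded Inequality

**Lemma 5.1.** *Let $k\ge1$ and $g\perp\mathcal P_{k-1}$, and put $v_j=\|g^{(j)}\|^2$. Then*
$$v_j-v_{j-1}\ge\frac{k\,\Gamma_j}{j}\,v_j\qquad(1\le j\le n).$$

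*Proof.* Assume $g\ne0$, and let $j_0\ge k$ be the first index with $v_{j_0}>0$. The claim is trivial for $j<j_0$. For $j\ge j_0$ put $\delta_j=j(1-v_{j-1}/v_j)$. Then $\delta_{j_0}=j_0\ge k\Gamma_{j_0}$.

For $j_0\le j<n$ we have $v_j=\langle g^{(j+1)},\mathsf Ug^{(j)}\rangle$. The Cauchy–Schwarz inequality gives $v_j/v_{j+1}\le\|\mathsf Ug^{(j)}\|^2/v_j$. By (5.1),
$$\delta_{j+1}\ge\frac{\langle g^{(j)},\mathsf B_jg^{(j)}\rangle}{v_j}\ge(1-\zeta_{j-1})\frac{\langle g^{(j)},\mathsf A_jg^{(j)}\rangle}{v_j}=(1-\zeta_{j-1})\,\delta_j .$$
By induction, $\delta_j\ge k\Gamma_j$ for all $j\ge j_0$. ∎

*Proof of Lemma 2.1.* We may assume $\|g\|=1$, which forces $k\le n$. In the complex of Fact 3.4, $v_j$ is the average of $\|P_Sg\|^2$ over the sets $S$ of size $n-j$. Thus
$$\langle g,T_\theta g\rangle=\mathbb E\,v_{n-|S|},\qquad |S|\sim\mathrm{Bin}(n,\theta).$$

Let $\rho=\lceil\eta\rceil$. If $\theta n<8\rho$, the event $S=V$ gives $\langle g,T_\theta g\rangle\le1-\theta^n$. This suffices, because $k\le n<8\rho/\theta$.

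Now assume $\theta n\ge8\rho$. The interval $[\theta n/4,\theta n/2)$ contains at least $\theta n/8$ integers $m$. For each of them,
$$\Gamma_{n-m}\ge\prod_{s=m+1}^{n-1}\frac{s-\rho}{s}=\frac{\binom m\rho}{\binom{n-1}\rho}\ge\Big(\frac{m-\rho}{n}\Big)^\rho\ge\Big(\frac\theta8\Big)^\rho .$$
Put $\kappa=(\theta/8)^{\rho+1}$. Applying Lemma 5.1 at these levels $j=n-m$ shows that $v_{n-|S|}\le e^{-\kappa k}$ whenever $|S|\ge\theta n/2$. By the Chernoff bound, this event fails with probability at most $e^{-\theta n/8}\le e^{-\kappa k}$. Therefore
$$\langle g,T_\theta g\rangle\le1-(1-e^{-\kappa k})^2\le\min\big\{2e^{-\kappa k},\ 1-(1-e^{-\kappa})^2\big\}\le e^{-ck}$$
for some $c>0$ that depends only on $\kappa$. ∎

### 5.2. Inverting the Down-Up Walk

*Proof of Theorem 1.7.* We work with functions of mean zero at every level. There $\mathsf A_1=\mathrm{Id}$. If $\mathsf A_j$ is invertible, then so is $\mathsf B_j$, by (5.1). The identity $(\mathrm{Id}-\mathsf{UD})^{-1}=\mathrm{Id}+\mathsf U(\mathrm{Id}-\mathsf{DU})^{-1}\mathsf D$ then shows that $\mathsf A_{j+1}$ is invertible, with
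$$\mathsf A_{j+1}^{-1}=\frac{\mathrm{Id}}{j+1}+\mathsf U\,\mathsf B_j^{-1}\mathsf D\preceq\frac{\mathrm{Id}}{j+1}+\frac{\mathsf U\,\mathsf A_j^{-1}\mathsf D}{1-\zeta_{j-1}} .$$
Iterating, every $g$ of mean zero satisfies
$$\Gamma\,\langle g,\mathsf A_n^{-1}g\rangle\le\sum_{j=1}^n\frac{\Gamma_j}{j}\,\|g^{(j)}\|^2 .\tag{5.2}$$

Take $g=\Pi_{\ge k}f$. By Lemma 5.1, the right side of (5.2) is at most $\sum_j(v_j-v_{j-1})/k=\|g\|^2/k$. Hence
$$\|g\|^4=\langle f,g\rangle^2\le\langle f,\mathsf A_nf\rangle\,\langle g,\mathsf A_n^{-1}g\rangle\le\frac{\langle f,\mathsf A_nf\rangle\,\|g\|^2}{\Gamma k},$$
which is the first assertion.

For the second, let $k,\ell\ge1$, $g\perp\mathcal P_{k-1}$ and $h\perp\mathcal P_{\ell-1}$. Put $y_j=\|g^{(j)}\|\,\|h^{(j)}\|$. Lemma 5.1 and the arithmetic–geometric mean inequality give
$$y_j-y_{j-1}\ge\frac{k+\ell}{2}\cdot\frac{\Gamma_j}{j}\,y_j,\qquad\text{so}\qquad\sum_j\frac{\Gamma_j}{j}\,y_j\le\frac{2\,\|g\|\,\|h\|}{k+\ell}.$$

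Now split an arbitrary $g$ of mean zero as $\sum_{m\ge0}g_m$, where $g_m$ collects the degrees in $[2^m,2^{m+1})$. Put $z_m=2^{-m/2}\|g_m\|$. By (5.2) and the last display,
$$\Gamma\,\langle g,\mathsf A_n^{-1}g\rangle\le\sum_{m,m'}\frac{z_mz_{m'}}{\cosh((m-m')\ln2/2)}\le\Big(1+\frac{2\pi}{\ln2}\Big)\sum_mz_m^2\le21\,\langle g,N^{-1}g\rangle .$$
The middle step bounds each row sum of the kernel by one plus its integral. Inversion reverses the order of positive operators, so $\mathsf A_n\succeq(\Gamma/21)N$. ∎

## 6. Proofs of Main Results

*Proof of Theorem 1.1.* The model is admissible with parameters that depend only on $\Delta$ and $\lambda$ [ALO20, CLV21]. A monomial $\prod_{v\in I}\sigma_v$ vanishes on the support of $\mu$ unless $I$ is independent. The remaining monomials are linearly independent, because their evaluation matrix is triangular with respect to inclusion. Thus $\dim\mathcal P_k$ is the number of independent sets of size at most $k$, and $d_i=|I_i|$. Items 3 and 1 of Theorem 1.5 give the two assertions. ∎

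For the rest of the section, partition $V$ into independent sets $R_1,\dots,R_{\Delta+1}$, and write $L_i=L_{R_i}$.

*Proof of Theorem 1.6.* Let $g=\Pi_{\ge k}f$ and $t=px/8$. By Proposition 2.4,
$$\|g\|^2=\langle e^{tL}f,e^{-tL}g\rangle\le e^{-ckt}\,\|e^{tL}f\|\,\|g\| .$$
Bounding $\|e^{tL}f\|^2$ by (2.1) and (3.1) gives (1.1).

For (1.2), let $\varepsilon^2$ be the supremum on its right side, and now put $t=1/k$. By (3.1), $\langle f,(\mathrm{Id}-e^{-tL_j})f\rangle\le\varepsilon^2$ for every $j$. Define $h_0=f$ and $h_j=e^{-tL_j}h_{j-1}$. These operators are contractions, so $\|h_j-f\|\le j\varepsilon$. Since $ze^{-2z}\le1-e^{-z}$ for $z\ge0$,
$$\sqrt t\,\|L_j^{1/2}h_j\|\le\|(\mathrm{Id}-e^{-tL_j})^{1/2}h_{j-1}\|\le j\varepsilon .\tag{6.1}$$

We check that later steps preserve this bound up to a constant. Let $i<j$ and $v\in R_i$, and put $M_v=\sum_{u\in R_j:\,u\sim v}Q_u$. The contraction $e^{-t(L_j-M_v)}$ commutes with $Q_v$, so
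$$Q_vh_j=e^{-t(L_j-M_v)}Q_vh_{j-1}-Q_v(e^{tM_v}-\mathrm{Id})h_j .$$
We have $(e^{tM_v}-\mathrm{Id})^2\preceq e^{2\Delta}M_v$ and $\sum_vM_v\preceq\Delta L_j$. Taking the $\ell^2$ norm over $v\in R_i$ gives
$$\|L_i^{1/2}h_j\|\le\|L_i^{1/2}h_{j-1}\|+e^\Delta\sqrt\Delta\,\|L_j^{1/2}h_j\| .$$

Together with (6.1), this shows that $h=h_{\Delta+1}$ satisfies $\langle h,Lh\rangle\le Ck\varepsilon^2$. By Theorem 1.5(2),
$$\|\Pi_{\ge k}f\|\le\|f-h\|+\big(\langle h,Nh\rangle/k\big)^{1/2}\le C\varepsilon . \qquad∎$$

*Proof of Theorem 1.2.* **Circuits.** Put $D=(C_0\log s)^{d-1}\ge1$. Tal [Tal17] proved that, under the uniform distribution, a circuit of size $s$ and depth $d$ has Fourier weight at most $2\cdot2^{-j/D}$ on degrees $j$ and above. Take $x=\ln2/(4D)$. Integrating this tail bound gives
$$\sum_S(1+2x)^{|S|}\widehat{f_\varrho}(S)^2\le3$$
for every restriction $f_\varrho$ of $f$.

Let $\nu$ be a product distribution with biases $a_v$. Let $\partial_If$ be the iterated half-difference of $f$ in the coordinates of $I$. Then
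$$\sum_j(1+x)^j\,W_j^\nu(f)=\sum_{I\subseteq V}x^{|I|}\prod_{v\in I}4a_v(1-a_v)\;\mathbb E_\nu(\partial_If)^2 .$$

Draw a restriction $\varrho$ by leaving each $v$ free with probability $2\min\{a_v,1-a_v\}$, and otherwise fixing it to its likelier value. Filling the free coordinates uniformly produces a sample from $\nu$. Apply the last identity to $f_\varrho$ under the uniform distribution, with $2x$ in place of $x$, and average over $\varrho$. Since $4a_v(1-a_v)\le4\min\{a_v,1-a_v\}$, a term-by-term comparison gives
$$\sum_j(1+x)^j\,W_j^\nu(f)\le\mathbb E_\varrho\sum_S(1+2x)^{|S|}\widehat{f_\varrho}(S)^2\le3 .$$
Now apply (1.1).

**Halfspaces.** Under every product distribution, a halfspace satisfies $\sum_j(1-(1-\delta)^j)\,W^\nu_j(f)=O(\sqrt\delta)$, with an absolute constant. This is the extension of Peres's theorem in [BOW10]. Take $\delta=1/k$, note that $\min\{1,j/k\}\le2(1-(1-1/k)^j)$, and apply (1.2).

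**Monotone functions.** Under a product distribution $\nu$, the quantity $\nu[\mathrm{Var}_vf]$ is at most the coefficient of $f$ on the normalized linear character at $v$. By the Cauchy–Schwarz and Bessel inequalities, $\sum_jj\,W_j^\nu(f)\le\sqrt n$. Apply (1.2). ∎

*Proof of Theorem 1.3.* We first reduce to a polynomial test function. We then truncate its derivatives, an idea familiar from proofs on the hypercube [BKS99, KK13].

Let $u_0=L^{-1}e^{-tL}(f-\mu(f))$, so that the covariance equals $\langle f,Lu_0\rangle$. We have $\|u_0\|\le C$ and $\|L^2u_0\|\le1/t$. Put $u=\Pi_{\le k}u_0$. Theorem 1.5(2) with $s=1$ and $s=2$ gives
$$\|L(u_0-u)\|\le C\|N(u_0-u)\|\le\frac Ck\|N^2u_0\|\le\frac C{tk}.$$
Fix $k$ so that this is at most $\varepsilon/2$. It remains to bound $\langle f,L_Ru\rangle$ for each class $R=R_i$. Recall from the proof of Proposition 2.4 that $u$ lies in the spectral subspace $\{L_R\le k\}$.

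For $v\in R$ put $u_v=Q_vu$. Given $M\ge2$, write $u_v=\bar u_v+w_v$, where $\bar u_v$ is $u_v$ clipped to the interval $[-M\|u_v\|,M\|u_v\|]$. The clipped parts contribute
$$\Big|\sum_{v\in R}\langle Q_vf,\bar u_v\rangle\Big|\le M\sum_{v\in R}\mathrm{Inf}_v(f)\,\|u_v\|\le CM\sqrt{k\delta}.\tag{6.2}$$
The projections $Q_v$, $v\in R$, commute. Hence the other parts satisfy
$$\Big|\sum_{v\in R}\langle Q_vf,w_v\rangle\Big|^2\le\Big\|\sum_{v\in R}Q_vw_v\Big\|^2=\sum_{v,z\in R}\langle Q_zQ_vw_v,\,Q_vQ_zw_z\rangle\le\sum_{v,z\in R}\|Q_zw_v\|^2 .\tag{6.3}$$

Let $X\sim\mu$, and obtain $X'$ by updating $z$. Then $\|Q_zw_v\|^2=\frac12\mathbb E(w_v(X)-w_v(X'))^2$. The function $w_v$ is a 1-Lipschitz function of $u_v$, and
$$u_v(X)-u_v(X')=Q_zu_v(X)-Q_zu_v(X').$$
By Chebyshev's inequality, $w_v(X)=w_v(X')=0$ except with probability at most $2/M^2$. With $r>2$ from Fact 3.5, Hölder's inequality gives
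$$\|Q_zw_v\|^2\le2\,\|Q_zu_v\|_r^2\,(2/M^2)^{1-2/r}.$$

Each $Q_v$ maps $\mathcal P_j$ into $\mathcal P_{j+\Delta}$, so $Q_zu_v\in\mathcal P_{k+2\Delta}$. Fact 3.5 and Proposition 2.4(2) therefore give $\|Q_zu_v\|_r^2\le2^{k+2\Delta}\|Q_zu_v\|_2^2$. Finally,
$$\sum_{v,z\in R}\|Q_zQ_vu\|^2=\|L_Ru\|^2\le Ck^2 .$$
So the right side of (6.3) is at most $Ck^22^kM^{-2(1-2/r)}$.

Choose $M$ large, and then $\delta$ small. By (6.2) and (6.3), $|\langle f,L_Ru\rangle|\le\varepsilon/(2\Delta+2)$ for every class. Summing over the classes completes the proof. ∎

## 7. Open Problems

- Our constants depend on $\Delta$ and $b$, and we have not optimized them. For matchings on simple graphs, spectral independence is now known with no dependence on the degree [CCZ26]. Is $L\succeq cN$ there, with $c$ depending only on the activity?
- The proof uses spectral independence under all pinnings. Does a log-Sobolev inequality for a single bounded-degree Gibbs distribution imply Theorem 1.5?
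- Do the comparisons between $L^s$ and $N^s$ hold in $L^r(\mu)$ for $1<r<\infty$?

## References

[AJKPV24] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. SODA 2024.

[AKL16] I. Arad, T. Kuwahara, Z. Landau. Connecting global and local energy distributions in quantum spin models on a lattice. J. Stat. Mech., 2016.

[AL20] V. L. Alev, L. C. Lau. Improved analysis of higher order random walks and applications. STOC 2020.

[ALO20] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS 2020.

[ALOV19] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. STOC 2019.

[BCKL13] C. Borgs, J. Chayes, J. Kahn, L. Lovász. Left and right convergence of graphs with bounded degree. Random Structures Algorithms, 2013.

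[BKS99] I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. Publ. Math. IHÉS, 1999.

[BOW10] E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. Machine Learning, 2010.

[CCZ26] Xiaoyu Chen, Zejia Chen, Xinyuan Zhang. Degree-free spectral independence for log-concave Holant measures. arXiv:2609.18835.

[CGMV26] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Learning $\mathsf{AC}^0$ under graphical models. Preprint, 2026.

[CGSV21] Z. Chen, A. Galanis, D. Štefankovič, E. Vigoda. Rapid mixing for colorings via spectral independence. SODA 2021.

[CL26] X. Chen, K. Liu. Spectral gap of down-up walks via trickle-down: a simplified and sharpened analysis. arXiv:2609.19514.

[CLV21] Z. Chen, K. Liu, E. Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. STOC 2021.

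[DDFH18] Y. Dikstein, I. Dinur, Y. Filmus, P. Harsha. Boolean function analysis on high-dimensional expanders. RANDOM 2018.

[DF27] Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.

[DSC96] P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. Ann. Appl. Probab., 1996.

[GK23] R. Gotlib, T. Kaufman. Fine grained analysis of high dimensional random walks. RANDOM 2023.

[GLL22] T. Gur, N. Lifshitz, S. Liu. Hypercontractivity on high dimensional expanders. STOC 2022.

[KK13] N. Keller, G. Kindler. Quantitative relation between noise sensitivity and influences. Combinatorica, 2013.

[KKMS08] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. SIAM J. Comput., 2008.

[KLMM24] F. Koehler, N. Lifshitz, D. Minzer, E. Mossel. Influences in mixing measures. STOC 2024.

[KM15] V. Kanade, E. Mossel. MCMC learning. COLT 2015.

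[KO20] T. Kaufman, I. Oppenheim. High order random walks: beyond spectral gap. Combinatorica, 2020.

[LMN93] N. Linial, Y. Mansour, N. Nisan. Constant depth circuits, Fourier transform, and learnability. J. ACM, 1993.

[Mil18] E. Milman. Spectral estimates, contractions and hypercontractivity. J. Spectral Theory, 2018.

[Tal17] A. Tal. Tight bounds on the Fourier spectrum of $\mathsf{AC}^0$. CCC 2017.

[TV25] V. Tassion, H. Vanneuville. Noise sensitivity of crossings for high temperature Ising model. Preprint, 2025.
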